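# The Complexity of Generalized Roof Duality: Optimal Lower Bounds Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized roof dual of an energy is the best lower bound given by any of its submodular relaxations. We determine how hard it is to approximate, for every number of labels and every order. For first-order binary energies it is known to be a minimum cut. In every other case, starting with first-order energies on three labels and cubic pseudo-boolean functions, we prove that additive approximation is PSPACE-complete. We also show that for first-order energies, and for higher-order energies with bounded neighborhoods, one polynomial-time algorithm matches or beats the lower bound and the strong persistency of all submodular relaxations at once.

**Key words:** roof duality, multi-label, higher-order, persistency, MRF, computational complexity

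## 1 Introduction

Roof duality [1] bounds a quadratic pseudo-boolean energy from below by a submodular function in twice as many variables. A single minimum cut yields both the bound and part of an optimal labeling. Kolmogorov [2] extended this idea to higher orders and proved that, in the quadratic case, no submodular or bisubmodular relaxation is tighter than the classical one. Kahl and Strandmark [3] proposed to search for the relaxation with the largest minimum, and did so within explicit families of cubic and quartic polynomials. Windheuser, Ishikawa and Cremers [4] defined this optimum, the *generalized roof dual*, for any order and any number of linearly ordered labels. They proved that every relaxation has a persistency property.

This line of work raises two questions:

(OPT) Can the optimal relaxation be computed?

(LIM) How much can submodular relaxations achieve at all?

For first-order multi-label energies, (**OPT**) appeared to be settled. Theorem 2 of [4] shows that the construction of Kohli et al. [5] is optimal among relaxations of degree two, and Section 6 of [4] concludes that it attains the generalized roof dual. That conclusion is false. A relaxation of higher degree can be tighter, even with two variables and three labels.

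Our main result, Theorem 1, answers (**OPT**). Outside the classical quadratic binary case, approximating the generalized roof dual is PSPACE-complete. Thus, unless NP = PSPACE, the optimal bound is harder to find than the minimum it is meant to estimate. The hardness extends to the bisubmodular relaxations of [2]. Moreover, unless PSPACE collapses to the second level of the polynomial hierarchy, near-optimal relaxations need not have any compact representation that can be evaluated efficiently.

Theorem 2 addresses (**LIM**). It is known that the construction of [5] is dominated by the standard linear programming relaxation [5,6]. Similar comparisons exist for auxiliary submodular problems [7] and for relaxations given as sums of (bi)submodular terms [8]. Those results use the terms of the relaxation, whereas by Theorem 1 we cannot expect an optimal relaxation to be a sum of small terms. We prove a comparison with *all* submodular relaxations, whatever their degree or size.

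Section 2 introduces notation, and Section 3 gives the inequality on which both theorems rest. Section 4 treats complexity. Sections 5 and 6 contain the comparison theorem and its algorithm, and Section 7 gives the two-variable counterexample. The proofs are in the appendix.

## 2 Notation

The label set is $\mathcal L=\{0,\dots,\ell-1\}$. An energy $f:\mathcal L^n\to\mathbb R$ is given as a sum $f(\mathbf x)=\sum_C f_C(\mathbf x_C)$ of tables. It has *degree* $d$ if every scope $C$ has at most $d$ elements, so first order means degree two. We write $[\cdot]$ for the indicator of a statement and $S+j$ for $S\cup\{j\}$.

We order pairs of labelings by $(\mathbf x,\mathbf z)\sqsubseteq(\mathbf x',\mathbf z')$ if $\mathbf x\ge\mathbf x'$ and $\mathbf z\le\mathbf z'$. This is a product of $2n$ chains, with join $\sqcup$ and meet $\sqcap$. A pair with $\mathbf x\le\mathbf z$ is a *box*, and we identify it with the set of labelings between $\mathbf x$ and $\mathbf z$. The map $\pi_B$ moves each coordinate of a labeling to the nearest label allowed by the box $B$. The *mirror* $(\mathbf x,\mathbf z)^*=(\mathbf z,\mathbf x)$ exchanges joins and meets.

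A function $G$ is *submodular* if
$$G(u\sqcup v)+G(u\sqcap v)-G(u)-G(v)\le 0$$
for all $u,v$. It suffices to check this when $u$ and $v$ arise from $u\sqcap v$ by unit steps in two different coordinates. In that case we call the left side a *second difference*. The function
$$Q(\mathbf x,\mathbf z)=\Big(\sum_i (z_i-x_i)\Big)^2$$
is invariant under the mirror, vanishes for $\mathbf x=\mathbf z$, and has all second differences equal to $2$.

## 3 The Generalized Roof Dual

**Definition 1 ([4]).** *A* relaxation *of $f$ is a submodular function $G$ with $G(\mathbf x,\mathbf x)=f(\mathbf x)$ and $G(\mathbf x,\mathbf z)=G(\mathbf z,\mathbf x)$ for all $\mathbf x,\mathbf z$. The* generalized roof dual *is*
$$\operatorname{grd}(f)=\max_G\ \min_{\mathbf x,\mathbf z}\,G(\mathbf x,\mathbf z),\tag{1}$$
*where $G$ ranges over all relaxations of $f$.*

This is problem (4) of [4], written in terms of $G(\mathbf x,\mathbf z)=g(\mathbf x,\overline{\mathbf z})$. As observed there, symmetry is free. If $\Gamma$ is submodular and equals $f$ on the diagonal, then its *symmetrization* $\frac12(\Gamma(u)+\Gamma(u^*))$ is a relaxation.

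The following inequality ties the increments of an arbitrary relaxation to those of $f$.

**Lemma 1 (Step inequality).** *Let $G$ be a relaxation of $f$. Let the box $B'$ arise from the box $B$ by moving one end of the $i$-th range outward from a label $c$ to the adjacent label $c'$. Take any $\mathbf x\in B$ with $x_i=c$, and let $\mathbf x'$ be $\mathbf x$ with $x_i$ replaced by $c'$. Then*
$$G(B')-G(B)\le\tfrac12\big(f(\mathbf x')-f(\mathbf x)\big).$$

## 4 Complexity

Growing a box step by step and applying Lemma 1 gives an upper bound on $G$ that depends on the order of the steps. We isolate this effect in an auxiliary linear program. It resembles the polymatroid programs studied in [9].

**Definition 2.** *Let $w$ be a matrix of nonnegative integers indexed by a finite set $V$, with zero diagonal and total sum $W$. The* ordering program *is*
$$\begin{aligned}\operatorname{val}(w)=\min\ & r(V)\\ \text{s. t. }\ & r:2^V\to\mathbb R\text{ is supermodular},\quad r(\emptyset)=0,\\ & r(S+j)-r(S)\ge\textstyle\sum_{k\in S}w_{jk}\quad\text{for all }S\text{ and }j\notin S.\end{aligned}\tag{2}$$

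The function $r(S)=\sum_{j,k\in S}w_{jk}$ is feasible, and every feasible function is nondecreasing. Hence an optimal $r$ takes values in $[0,W]$.

Without supermodularity, (2) would be the maximum acyclic subgraph problem. With it, two paths through the lattice of subsets can exchange elements. Such exchanges can simulate coin tosses, and hence games against nature.

**Lemma 2.** *Given $w$ in unary and an integer $K$, it is PSPACE-hard to distinguish $\operatorname{val}(w)=K$ from $\operatorname{val}(w)\le K-\frac12$.*

Next we embed the ordering program in (1). This requires constructing a relaxation of unbounded degree whose diagonal has degree only two or three.

**Lemma 3.** *Given $w$ in unary and $0<\varepsilon<1$, one can construct an integer $N\ge64$, a two-label energy $f_2$ of degree three, and a three-label energy $f_3$ of degree two, such that*
$$\Big|\operatorname{grd}(f_i)+\frac{N^2}{16}\big(\operatorname{val}(w)+3W\big)\Big|\le\varepsilon N^2\qquad(i=2,3).$$
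*The construction takes time polynomial in the size of $w$ and $1/\varepsilon$. Every table entry is zero or an entry of $w$.*

In the other direction, (1) is a linear program of exponential size whose constraints are local. This permits an approximate solution in small space.

**Lemma 4.** *For energies with integer tables given in unary, a number within $1$ of $\operatorname{grd}(f)$ can be computed in polynomial space.*

Together these lemmas give the main result.

**Theorem 1 (Complexity).** *Fix $\ell\ge2$ and $d\ge2$. Consider energies of degree $d$ with $\ell$ labels and integer tables given in unary. If $\ell=d=2$, then $\operatorname{grd}(f)$ is computable in polynomial time. In every other case, computing $\operatorname{grd}(f)$ to within an additive error of $1$ is PSPACE-complete. For $\ell=2$ and $d\ge3$, the problem remains PSPACE-hard if the maximum in (1) is taken over all bisubmodular relaxations.*

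The case $\ell=d=2$ is due to [1] and [2, Theorem 11]. Our hard energies are nonnegative and vanish at $\mathbf 0$, so minimizing them is trivial. All of the difficulty lies in the choice of the relaxation.

**Corollary 1.** *Let $\ell,d\ge2$ and $(\ell,d)\ne(2,2)$. Suppose that every energy as in Theorem 1 has a relaxation $G$ with $\min G\ge\operatorname{grd}(f)-1$ whose values are computed by a boolean circuit of polynomial size. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

This applies to sums of terms of any fixed degree, and to graph constructions with polynomially many auxiliary nodes, provided the coefficients have polynomial length. It holds however much time is spent on finding them.

## 5 Persistency

Although the optimal relaxation is out of reach, what it proves about $f$ can often be obtained directly.

Let $N_i$ consist of $i$ and all variables that share a scope with $i$. Let $\Lambda$ be the set of families $\mu=(\mu_i)_{i\le n}$, where $\mu_i$ is a probability distribution on $\mathcal L^{N_i}$, such that for each scope $C$ all $\mu_i$ with $i\in C$ have the same marginal $\mu_C$. Put
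$$\langle f,\mu\rangle=\sum_C\mathbb E_{\mu_C}f_C.$$
We say that $\mu$ *lies in* a box $B$ if, for every $i$, the label $x_i$ belongs to the $i$-th range of $B$ with $\mu_i$-probability one.

If the sets $N_i$ have bounded size, then $\Lambda$ has a description of polynomial size. For first-order energies on any graph, the marginals of members of $\Lambda$ form exactly the usual local polytope, since the neighbors of $i$ can be made independent given $x_i$. In both cases the linear programs below are solvable in polynomial time.

The minimizers of a relaxation $G$ are closed under joins and under the mirror. Their join $B_G$ is therefore a box and a minimizer. It is the range of *strong* persistency, which contains all minimizers of $f$. If $G$ has only one minimizing box, then $B_G$ is the range given by Theorem 1 of [4].

**Theorem 2 (Domination).** *For every energy $f$,*
$$\operatorname{grd}(f)\le\min_{\mu\in\Lambda}\langle f,\mu\rangle\le\min f.$$
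*Moreover, by solving polynomially many linear programs over $\Lambda$ one can find a box $B^\circ$ such that*

1. *$f(\pi_{B^\circ}\mathbf x)<f(\mathbf x)$ for every $\mathbf x\notin B^\circ$, and*
2. *$B^\circ\subseteq B_G$ for every relaxation $G$ of $f$.*

The middle term does not depend on how the labels are ordered. So for first-order energies, no choice of label orders and no relaxation of any degree gives a better bound than the local polytope.

For dense energies of high order, no efficient bound has this property.

**Proposition 1.** *Unless P = NP, no polynomial-time algorithm computes a number between $\operatorname{grd}(f)$ and $\min f$ for every two-label energy of degree nine.*

## 6 Implementation

The box $B^\circ$ is found by adapting the pruning loop of [10,11] to the maps $\pi_B$.

1. Minimize $\langle f,\mu\rangle$ over $\Lambda$. Let $B$ be the smallest box in which the solution lies.
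2. Minimize $\langle f-f\circ\pi_B,\mu\rangle$ over $\Lambda$. Among the minimizers, choose $\mu$ to maximize the total probability of labels outside the ranges of $B$.
3. If $\mu$ lies in $B$, return $B^\circ=B$. Otherwise enlarge $B$ as little as possible so that $\mu$ lies in it, and go to step 2.

The box is enlarged at most $n(\ell-1)$ times. No relaxation is ever constructed.

## 7 A Two-Variable Example

Let $\ell=3$ and $f(x_1,x_2)=[x_1=1][x_2\ne1]$. On the four unit squares, the mixed differences of $f$ are $1,1,-1,-1$. At the full box, the relaxation of [4,5] equals one half of the sum of $f(0,2)$, $f(2,0)$ and the negative mixed differences. Its value there is $-1$, so its lower bound is at most $-1$.

Now put $\mathbf c=(1,1)$ and
$$G(\mathbf x,\mathbf z)=\tfrac12\big([x_1=1]+[z_1=1]-[\mathbf x\le\mathbf c\le\mathbf z]-[\mathbf z\le\mathbf c\le\mathbf x]\big).$$
The last two terms are submodular. They are multi-label versions of the monomial relaxations of Lu and Williams [12]; see also [2]. Hence $G$ is a relaxation of $f$.

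Both negative terms are active only if $\mathbf x=\mathbf z=\mathbf c$, where $G=0$. Therefore $\operatorname{grd}(f)\ge-\frac12>-1$.

## 8 Conclusion

Classical roof duality is the only case in which the optimal submodular relaxation is tractable, unless P = PSPACE. One more label or one more degree makes its approximation PSPACE-complete. For first-order energies and for energies with bounded neighborhoods, linear programming nevertheless gives at least the bound and the strong persistency of every such relaxation.

Two questions remain open. The exact value of (1) is PSPACE-hard and computable in exponential time, and we have not closed this gap. Also, our hard instances are dense, so the complexity on grids is not determined.

## A Proof of the Step Inequality

*Proof (Lemma 1).* Let $E$ be the box $\{\mathbf x,\mathbf x'\}$. Then $B\sqcup E=B'$ and $B\sqcap E=(\mathbf x,\mathbf x)$, so
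$$G(B')-G(B)\le G(E)-f(\mathbf x).$$
The join and meet of $(\mathbf x,\mathbf x)$ and $(\mathbf x',\mathbf x')$ are $E$ and $E^*$. Hence $2G(E)\le f(\mathbf x)+f(\mathbf x')$, and the claim follows. □

## B Proofs of the Complexity Results

### B.1 The Ordering Program

Consider a 3-CNF formula with $m$ clauses whose variables are set in a fixed order. Each variable is either a *choice*, set by a player who knows the earlier values, or a fair *coin*. Let $\nu$ be the least expected number of false clauses that the player can achieve.

It is PSPACE-hard to distinguish $\nu=0$ from $\nu\ge\frac12$. Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $\frac12$ [13]. The verifier's final test can be written as a 3-CNF formula with additional choice variables.

*Proof (Lemma 2).* We construct $w$ and $K$ with $\operatorname{val}(w)=K-\nu$.

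**Step 1: a schedule.** We rewrite the game as a sequence of $T$ rounds. In each round one bit is *born*, meaning that it receives its value, or one bit *dies*. At the birth of bit $i$ with value $b_i$, a penalty
$$P_i=\beta_i+b_i\alpha_i$$
is charged, where $\alpha_i$ and $\beta_i$ are integer affine functions of earlier bits.

Go through the variables in order. A choice variable is born with penalty zero. A coin $x$ is replaced by a block of seven rounds that uses three new bits $y,p,q$:

> birth of $y$, birth of $p$, birth of $q$, death of $y$, birth of $x$, death of $p$, death of $q$.

The penalties in this block are
$$P_y=0,\qquad P_p=m[p\ne y],\qquad P_q=m[q=y],\qquad P_x=m[x\ne p]+m[x\ne q].$$
We call $\{p,q\}$ a *coin pair*.

Next, for each clause, three bits $z_1,z_2,z_3$ are born with penalties
$$P_{z_l}=[l=1]+z_l\Big(-1+\sum_{l'<l}z_{l'}+[\text{the $l$-th literal is false}]\Big).$$
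The least possible sum of these three penalties is $1$ if the clause is false and $0$ otherwise. Finally, all remaining bits die in order of birth. The schedule has the following property:

(∗) If $\alpha_i$ or $\beta_i$ involves bit $k$, then $k$ is alive at the birth of $i$ and dies before $i$.

Define functions $v_t$ of the bits born before round $t$, starting from $v_{T+1}=0$.

- In a death round, $v_t=v_{t+1}$.
- At the birth of a bit $i$ that is not a coin, $v_t=\min_{b_i}(P_i+v_{t+1})$.
- At the birth of a coin $x$, let $U_0,U_1$ be the values of $v_{t+1}$ for $x=0,1$. They do not depend on $y,p,q$. Put
$$v_t=U_0+\tfrac12(p+q)(U_1-U_0).\tag{3}$$

By downward induction, $U_0$ and $U_1$ are values of the remaining game and lie in $[0,m]$, and the value at the start of the coin block is $\frac12(U_0+U_1)$. Thus $v_1=\nu$. In every birth round, including that of a coin,
$$v_t\le P_i+v_{t+1}\quad\text{for both values of }b_i.\tag{4}$$
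By (∗), $v_t$ does not depend on bits that die in round $t$ or earlier. All $v_t$ are polynomially bounded.

**Step 2: potentials on a poset.** Let $V$ consist of the bits and a chain of markers $\langle1\rangle\prec\dots\prec\langle T\rangle$. If bit $i$ is born in round $t^-$ and dies in round $t^+$, impose $\langle t^--1\rangle\prec i\prec\langle t^+\rangle$, omitting the first relation if $t^-=1$. Take the transitive closure.

An *ideal* is a downward closed subset of $V$. An ideal $S\ne V$ is *in round $t$* if $\langle t\rangle$ is its first missing marker. It is *at the start* of that round if it contains no bit born in round $t$. We evaluate functions of the bits on $S$ by setting $b_i=[i\in S]$.

Define the cost $c_j(S)$ of adding an element $j$ to $S$ as follows. The marker $\langle t\rangle$ costs $\beta_i(S)$ if bit $i$ is born in round $t$, and zero otherwise. Bit $i$ costs
$$c_i(S)=\alpha_i(S)+H\,[\langle t^-\rangle\in S]-\big(H+\alpha_i(V)\big)[\langle t^+-1\rangle\in S],$$
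where $H$ is a large, polynomially bounded integer. Thus adding $i$ costs $\alpha_i(S)$ in its birth round and $\alpha_i(S)+H$ strictly between birth and death. By (∗), it costs zero in its death round.

All costs are affine, say $c_j(S)=c_j^0+\sum_{k\in S}c_{jk}$. For each coin pair we have $c_{pq}=c_{qp}=0$.

A *potential* is a function $u$ on ideals with $u(V)=0$ that satisfies
$$u(S)\le c_j(S)+u(S+j),\tag{5}$$
$$u(S+p)+u(S+q)\le u(S)+u(S+p+q)\quad\text{for coin pairs }\{p,q\},\tag{6}$$
whenever the added elements are not in $S$ and all sets involved are ideals. We claim that the maximum of $u(\emptyset)$ is $\nu$, and that a polynomially bounded potential attains it.

Let $u$ be any potential. We show by downward induction that $u(S)\le v_t(S)$ at the start of round $t$, for every $t$ other than the second to fifth rounds of a coin block.

For a death round, or the birth of a choice or clause bit, this follows from (5) by adding the bit where required and then the marker. Now let $S$ be at the start of a coin block. Let $S'$ be $S$ together with $y$ and the first four markers of the block. Playing $(y,p,q)=(1,1,0)$ or $(0,0,1)$ leads at cost zero to $S'+p$ or $S'+q$, respectively. From $S'$ we can play $x=0$ at cost zero, and from $S'+p+q$ we can play $x=1$ at cost zero. Therefore
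$$2u(S)\le u(S'+p)+u(S'+q)\le u(S')+u(S'+p+q)\le U_0+U_1.$$
This completes the induction and gives $u(\emptyset)\le\nu$.

For the converse, define for $S$ in round $t$
$$u(S)=\begin{cases}\beta_i(S)+v_{t+1}(S)&\text{if bit }i\text{ is born in round }t\text{ and }i\in S,\\ v_t(S)&\text{otherwise.}\end{cases}$$
For a marker or a bit in its birth round, (5) is either an equality or an instance of (4). For a bit in its death round it is an equality. For any other bit it holds once $H$ is large enough.

Both members of a coin pair can be added only in the rounds from the birth of $q$ to the death of $p$. In these rounds, (3) shows that $u(S+p)-u(S)$ does not depend on whether $q\in S$. Its value is

- $\frac12(U_1-U_0)$ up to and including the birth round of $x$, as long as $x\notin S$;
- $m$ in the birth round of $x$ if $x\in S$;
- zero in the death round of $p$.

So (6) holds with equality. Since $u(\emptyset)=v_1=\nu$, the claim is proved.

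**Step 3: making all constraints supermodular.** Let $e(S)$ count the two-element subsets of $S$ that are not coin pairs. For an integer $M$ and $j\ne k$, put
$$w^0_{jk}=M\,[\{j,k\}\text{ is not a coin pair}]-c_{jk},$$
and define on ideals
$$r_0(S)=u(S)-u(\emptyset)+Me(S)+\sum_{j\in S}c_j^0.\tag{7}$$
Then (5) is equivalent to $r_0(S+j)-r_0(S)\ge\sum_{k\in S}w^0_{jk}$, and (6) is equivalent to the same inequality for $r_0$.

Choose $M$ polynomially bounded, at least $\max|c_{jk}|$, and at least $4\max|u|$ for the explicit potential above. Then $w^0\ge0$. For that potential, $r_0$ is nondecreasing and is supermodular on every square $S,S+j,S+k,S+j+k$ of ideals. Hence it is supermodular on the whole distributive lattice of ideals.

**Step 4: removing the poset.** Let $J$ be a polynomial upper bound for $r_0(V)$ and for the row sums of $w^0$. Put $M'=J(|V|+1)$, let $d_j$ be the number of elements $k\prec j$, and set
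$$w_{jk}=w^0_{jk}+M'[k\prec j],\qquad K=Me(V)+\sum_j\big(c_j^0+M'd_j\big).$$

Suppose $r$ is feasible for (2). Restrict $r(S)-M'\sum_{j\in S}d_j$ to ideals and invert (7), normalizing by $u(V)=0$. The result is a potential with $u(\emptyset)=K-r(V)$. Thus $\operatorname{val}(w)\ge K-\nu$.

Conversely, we extend the explicit $r_0$ by the standard device for ring families [14]. Let $\hat S$ be the smallest ideal containing $S$, and put
$$r(S)=r_0(\hat S)-J|\hat S\setminus S|+M'\sum_{j\in S}d_j.$$
The function $r_0(I)-J|I|$ is supermodular and nonincreasing on ideals $I$. We also have $\widehat{S\cup S'}=\hat S\cup\hat S'$ and $\widehat{S\cap S'}\subseteq\hat S\cap\hat S'$. So $r$ is supermodular.

It remains to check the increment of $r$ at $j\notin S$.

- If $S$ contains all predecessors of $j$ and $j\notin\hat S$, then $\widehat{S+j}=\hat S+j$. The increment is at least $\sum_{k\in\hat S}w^0_{jk}+M'd_j$.
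- If $S$ contains all predecessors of $j$ and $j\in\hat S$, the increment is $J+M'd_j$.
- If $S$ misses a predecessor of $j$, the increment is at least $M'd_j-J|V|=J+M'(d_j-1)$.

In each case it is at least $\sum_{k\in S}w_{jk}$. Finally, $r(\emptyset)=0$ and $r(V)=K-\nu$. □

### B.2 From the Ordering Program to Energies

*Proof (Lemma 3).* Write $W_j=\sum_kw_{jk}$ and $\delta=\varepsilon/|V|$. Let $N=8^m$, with $m$ to be chosen. Constants in $O(\cdot)$ are bounded by fixed polynomials in $|V|$, $W$ and $1/\delta$, and do not depend on $N$.

**Step 1: the energies.** Replace each $j\in V$ by a *cloud* of $N$ *cells* $h=(j,\alpha)$, where $\alpha\in\mathbb F_8^m$. Each cell has two binary variables, and hence four literals $a_h,\bar a_h,b_h,\bar b_h$.

Order $V$ arbitrarily. Identify the eight elements of $\mathbb F_8$ with the pairs consisting of one of two directions and one of four literals. For cells $(j,\alpha)$ and $(k,\beta)$ with $j<k$, the inner product $\alpha\cdot\beta$ then selects one of the two cells, together with a literal of the other cell that it *watches*. A cell of cloud $j$ watches a literal of cloud $k$ with weight $w_{jk}$.

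A pair $(\mathbf x,\mathbf z)$ of binary labelings is encoded by a vector $s$ of *flags*, one per literal. The flag of the positive literal of variable $i$ is $[z_i=1]$, and that of its negative literal is $[x_i=0]$. This identifies $\sqsubseteq$ with the usual order on a boolean cube. On a box, the flags indicate the literals that can be satisfied in it. On the diagonal they are the truth values of the literals.

Let $\rho_h(s)$ be the total weight of the literals watched by $h$ whose flags are on. Define
$$f_2=\sum_h[a_h\ne b_h]\,\rho_h.$$
This energy has degree three. Let $f_3$ be its restriction to $(a_h,b_h)\in\{00,10,11\}$, where these values are regarded as the labels $0,1,2$ of one variable $x_h$. Then $f_3$ has degree two.

The encoding of the three labels preserves minima and maxima. So every relaxation of $f_2$ restricts to one of $f_3$, and
$$\operatorname{grd}(f_2)\le\operatorname{grd}(f_3).\tag{8}$$

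**Step 2: almost all cells see the average.** Let $|s_k|$ be the number of flags that are on in cloud $k$. Put
$$A_h(s)=\frac8N\rho_h(s),\qquad \bar A_j(s)=\sum_kw_{jk}\frac{|s_k|}N.$$
We claim that for every $s$ and $j$,
$$\sum_{h\text{ in cloud }j}\big(A_h(s)-\bar A_j(s)\big)^2\le(56W)^2.\tag{9}$$

Fix $k\ne j$. Let $\varphi_\beta(c)$ be the flag of cell $(k,\beta)$ that is watched by $(j,\alpha)$ when $\alpha\cdot\beta=c$, or zero if $c$ selects the opposite direction. For a nontrivial additive character $\psi$ of $\mathbb F_8$, expand
$$\varphi_\beta(c)=\sum_{\xi\in\mathbb F_8}\hat\varphi_\beta(\xi)\psi(\xi c),\qquad|\hat\varphi_\beta(\xi)|\le1.$$
Cloud $k$ contributes $(8w_{jk}/N)\sum_\beta\varphi_\beta(\alpha\cdot\beta)$ to $A_{(j,\alpha)}$. The part with $\xi=0$ is $w_{jk}|s_k|/N$. For each of the seven other $\xi$, the matrix $(\psi(\xi\,\alpha\cdot\beta))_{\alpha,\beta}$ is a Hadamard matrix and has norm $\sqrt N$. The corresponding part therefore has Euclidean norm at most $8w_{jk}$ as a vector indexed by $\alpha$. Summing over $\xi$ and $k$ proves (9).

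**Step 3: upper bound.** Let $G$ be any relaxation of $f_3$. For $S\subseteq V$, let $B(S)$ be the box with range $\{0,1,2\}$ for cells in the clouds of $S$, and range $\{0,1\}$ for all other cells. Let $I_h$ be the total weight with which $\bar b_h$ is watched.

Any two cells share at most one term. Hence, when Lemma 1 is applied to a cell $h$, the label of each other cell can be chosen separately to minimize the increment of the term it shares with $h$.

First grow $B(\emptyset)$ from the point $\mathbf 0$, one cell at a time. Up to its weight, each term restricted to $B(\emptyset)$ is one of
$$x_hx_{h'},\qquad x_h(1-x_{h'}),\qquad 0,\qquad x_h.$$
The last form occurs exactly when $h$ watches $\bar b_{h'}$. In either order of $h$ and $h'$, the two minimal increments of these terms add up to $0,0,0,1$, respectively. Since $f_3(\mathbf 0)=0$, we obtain
$$2G(B(\emptyset))\le\sum_hI_h.\tag{10}$$

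Next grow $B(S)$ to $B(S+j)$. Changing $x_h$ from $1$ to $2$ switches off $[a_h\ne b_h]$ and $\bar b_h$, and switches on $b_h$. Choose the other cells as follows:

- cells watched by $h$ satisfy the watched literal whenever their range allows it;
- cells watching $\bar b_h$ take label $1$;
- cells watching $b_h$ take label $0$.

The increment of $f_3$ is then $-\rho_h(s)-I_h$, where $s$ is the flag vector of $B(S)$. For this vector, $|s_k|/N=3+[k\in S]$. Sum Lemma 1 over cloud $j$, and apply (9) and the Cauchy–Schwarz inequality. For $R(S)=-16\,G(B(S))/N^2$ this gives
$$R(S+j)-R(S)\ge\sum_{k\in S}w_{jk}+\gamma_j,\qquad \gamma_j=3W_j-\frac{56W}{\sqrt N}+\frac8{N^2}\sum_{h\text{ in cloud }j}I_h.$$
The function $R$ is supermodular, so $R(S)-R(\emptyset)-\sum_{j\in S}\gamma_j$ is feasible for (2). Thus $R(V)\ge\operatorname{val}(w)+R(\emptyset)+\sum_j\gamma_j$. By (10), the terms $I_h$ cancel, and
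$$\operatorname{grd}(f_3)\le-\frac{N^2}{16}\big(\operatorname{val}(w)+3W\big)+O(N^{3/2}).\tag{11}$$

**Step 4: an almost supermodular correction.** Let $r$ be optimal for (2). Let $\tilde r(t)=\mathbb E\,r(S)$ be its multilinear extension, where each $j$ belongs to $S$ independently with probability $t_j$. Put
$$\Phi(t)=\tilde r(t)+3\sum_j(W_j+\delta)t_j.$$
With subscripts denoting partial derivatives, we have on $[0,1]^V$
$$\Phi_j\ge\sum_kw_{jk}(3+t_k)+3\delta,\qquad 0\le\Phi_{jk}\le W,\qquad\Phi_{jj}=0.$$
All derivatives of order at most three are $O(1)$.

Introduce an additional bit $F_h$ for each cell, and let $t_j$ be the mean of these bits over cloud $j$. Later $F_h$ will indicate that all four flags of $h$ are on. Call $(F,s)$ *admissible* if at most two cells have all four flags on but $F_h=0$. At an admissible point, $|s_k|/N\le3+t_k+2/N$. Hence $\Phi_j(t)\ge\bar A_j(s)+2\delta$ once $N\ge2W/\delta$.

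For $h$ in cloud $j$, put $y_h=A_h(s)-\Phi_j(t)$, and call $h$ *exceptional* if $y_h>-\delta$. By (9), an admissible point has only $O(1)$ exceptional cells.

Define
$$\tau(y)=\min\{1,\max\{0,1+y/\delta\}\},\qquad\sigma(y)=\int_{-\infty}^y\tau.$$
Both functions vanish for $y\le-\delta$, and $\sigma(y)\ge y+\delta/2$ for all $y$. Writing $\tau_h=\tau(y_h)$, set
$$D(F,s)=N^2\Phi(t)+N\sum_hF_h\,\sigma(y_h)+W\sum_{\{h,h'\}}F_hF_{h'}\tau_h\tau_{h'}.\tag{12}$$
The last sum runs over unordered pairs of distinct cells.

Consider a first or second difference of $D$ all of whose corners are admissible. Only $O(1)$ cells contribute to the two sums in (12). Each $y_h$ has first differences $O(1/N)$ and second differences $O(1/N^2)$. Since $\tau$ is Lipschitz, we have the following estimates.

- A first difference of $\sigma(y_h)$ equals $\tau_h$ times that of $y_h$, up to $O(1/N^2)$.
- A second difference of $\sigma(y_h)$ is $O(1/N^2)$.
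- Freezing all $\tau_h$ at one corner changes the last sum in (12) by $O(1/N)$ at each corner.

Since $y_h$ does not depend on $F_h$, the first difference of $D$ in $F_h$ is
$$N\Phi_j+N\sigma(y_h)+O(1)\ \ge\ NA_h+\tfrac12N\delta-O(1)\ \ge\ 8\rho_h(s),\tag{13}$$
provided $N$ is large.

Every second difference of $D$ is at least $-O(1/N)$. There are three cases.

- For two flags, it is $O(1/N)$.
- For $F_h$ and a flag, it is $N$ times a first difference of $\sigma(y_h)$, plus $O(1/N)$. That first difference is nonnegative, because $y_h$ is nondecreasing in the flags.
- For $F_h$ and $F_{h'}$ in clouds $j$ and $k$, it equals, up to $O(1/N)$,
$$\Phi_{jk}(1-\tau_h-\tau_{h'})+W\tau_h\tau_{h'}\ \ge\ \Phi_{jk}(1-\tau_h)(1-\tau_{h'})\ \ge\ 0.$$

Now let $F_h(s)$ be the product of the four flags of $h$, and put $\hat D(s)=D(F(s),s)$. Take two flags $\lambda,\lambda'$ that are off in $s$. Say that they *complete* $h$ if they are the only two flags of $h$ that are off.

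The points $(F(s+\lambda),s+\lambda)$ and $(F(s+\lambda'),s+\lambda')$ have meet $(F(s),s)$, and each differs from it in at most two bits. Their join is $(F(s+\lambda+\lambda'),s+\lambda+\lambda')$, except that $F_h$ is still zero if the flags complete $h$. All points in between are admissible. So the second difference of $\hat D$ in $\lambda,\lambda'$ is a sum of at most four second differences of $D$, plus the first difference (13) if the flags complete $h$. It is therefore at least
$$8\sum_h[\lambda,\lambda'\text{ complete }h]\,\rho_h(s)-O(1/N).\tag{14}$$
Here we used that $\rho_h$ does not depend on the flags of $h$.

**Step 5: lower bound.** Put
$$E_h(s)=(1-s_{a_h}s_{b_h})(1-s_{\bar a_h}s_{\bar b_h})=1-s_{a_h}s_{b_h}-s_{\bar a_h}s_{\bar b_h}+F_h(s).$$
This function is nonnegative and nonincreasing, and equals $[a_h\ne b_h]$ on the diagonal. The function $\rho_h$ is linear with nonnegative coefficients in the flags of other cells. Hence a second difference of $E_h\rho_h$ is at most $\rho_h(s)$ if the two flags complete $h$, and at most zero otherwise. By (14), there is $\kappa=O(1/N)$ such that
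$$\Gamma(s)=\sum_hE_h(s)\rho_h(s)-\tfrac18\hat D(s)-\kappa Q(s)$$
is submodular. On the diagonal $F(s)=0$, so $\hat D=0$ and $\Gamma=f_2$. The symmetrization $G$ of $\Gamma$ is thus a relaxation of $f_2$.

We have $\hat D(s)=N^2\Phi(t)+O(N)$ and $\kappa Q=O(N)$. Let $t$ and $t^*$ be the vectors of means belonging to $s$ and its mirror. A cell with all flags on has all flags off in the mirror, so $t+t^*\le\mathbf 1$. The random sets defining $\tilde r(t)$ and $\tilde r(t^*)$ can therefore be coupled to be disjoint. For disjoint $S,S'$, supermodularity and monotonicity give $r(S)+r(S')\le r(V)$. It follows that
$$\Phi(t)+\Phi(t^*)\le\operatorname{val}(w)+3W+3\varepsilon,$$
and hence
$$\operatorname{grd}(f_2)\ge\min G\ge-\frac{N^2}{16}\big(\operatorname{val}(w)+3W+3\varepsilon\big)-O(N).\tag{15}$$
Choose $N$ to be the least power of $8$ above a sufficiently large fixed polynomial in $|V|$, $W$ and $1/\varepsilon$. Then (8), (11) and (15) prove the lemma. □

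### B.3 Polynomial Space

We run a short iterative method on an exponentially large program and recompute its entries on demand. Parallel iterative methods have been used in this way before, for example in [15].

*Proof (Lemma 4).* Let $Z=1+\sum_C\max|f_C|$. The function $\frac12(f(\mathbf x)+f(\mathbf z))-ZQ$ is a relaxation, so $\operatorname{grd}(f)\ge-Z(1+n^2\ell^2)$.

Let $G$ be an optimal relaxation. For a box $(\mathbf x,\mathbf z)$, submodularity and symmetry give $2G(\mathbf x,\mathbf z)\le f(\mathbf x)+f(\mathbf z)\le2Z$. An arbitrary pair $(\mathbf x,\mathbf z)$ is the meet of the boxes $(\mathbf x,(\ell-1)\mathbf 1)$ and $(\mathbf 0,\mathbf z)$, so $G\le2Z-\operatorname{grd}(f)$ everywhere. Thus $|G|\le R:=Z(3+n^2\ell^2)$.

For $\theta\in\frac12\mathbb Z\cap[-R,R]$, let $AG\le b$ be the system of inequalities stating that all second differences are nonpositive, that $G=f$ on the diagonal, and that $G\ge\theta$. It has at most $2^p$ rows, for a polynomially bounded integer $p\ge2$. Each row has $\ell_1$-norm at most four, and each unknown occurs in polynomially many rows.

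Put $\Psi(G)=\|(AG-b)^+\|_p^2$, which is convex. Use the pointwise inequality $(v+v')^+\le|v^++v'|$ and the standard smoothness inequality for the squared $p$-norm. They give
$$\Psi(G+\Delta)\le\Psi(G)+\langle\nabla\Psi(G),\Delta\rangle+(p-1)\|A\Delta\|_p^2,$$
where $\|A\Delta\|_p\le8\|\Delta\|_\infty$. So $\Psi$ has curvature constant $O(pR^2)$ on the cube $\|G\|_\infty\le R$. The Frank–Wolfe iteration on this cube is
$$G^0=0,\qquad G^{k+1}=\frac{kG^k-2R\operatorname{sign}\nabla\Psi(G^k)}{k+2}.$$
By [16, Theorem 1], $\Psi(G^k)$ exceeds the minimum over the cube by $O(pR^2/k)$.

Let $\delta=1/(10n^2\ell^2)$. Run the iteration for polynomially many steps, enough to make this error at most $\delta^2$. *Accept* $\theta$ if the last iterate violates no row by more than $\delta$. Every $\theta\le\operatorname{grd}(f)$ is accepted.

Conversely, suppose $\theta$ is accepted. Symmetrize the last iterate and reset its diagonal to $f$. All second differences are now at most $5\delta$. Subtracting $3\delta Q$ gives a relaxation with minimum at least $\theta-\frac12$. So the largest accepted $\theta$ is within $\frac12$ of $\operatorname{grd}(f)$.

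It remains to bound the space. The entries of $k(k+1)G^k$ are polynomially bounded integers. The signs of $\nabla\Psi(G)$ are those of $A^{\mathsf T}((AG-b)^+)^{p-1}$, with the power taken entrywise. Hence each entry of $G^{k+1}$ is computable exactly, in polynomial time, from polynomially many entries of $G^k$. A recursion of polynomial depth evaluates any entry in polynomial space, and the rows can be checked one at a time. □

### B.4 The Main Theorem

*Proof (Theorem 1).* For $\ell=d=2$, the classical relaxation is optimal by [2, Theorem 11] and is minimized by a minimum cut. In all cases, Lemma 4 gives the upper bound.

For hardness, apply Lemma 3 with $\varepsilon=1/100$ to the instances of Lemma 2. The two possible ranges of $\operatorname{grd}(f_i)$ are separated by at least $N^2/32-N^2/50>4$. This settles $(\ell,d)=(2,3)$ and $(3,2)$, and hence all larger degrees.

To add labels, compose the energy with the map that sends every new label to the old top label. This map preserves minima and maxima. Relaxations can therefore be pulled back along it and restricted to the old labels, so $\operatorname{grd}$ is unchanged.

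Finally, the upper bound (11), including its uses of Lemma 1, needs only two kinds of inequality. One is the submodular inequality for intersecting boxes. The other is $2G(E)\le f(\mathbf x)+f(\mathbf x')$ for two-point boxes $E=\{\mathbf x,\mathbf x'\}$. Under the encoding of three labels by two bits, both are instances of the bisubmodular inequality of [2]. Thus the right side of (11) bounds the minimum of every bisubmodular relaxation of $f_2$. Every submodular relaxation restricts to a bisubmodular one [2], so (15) also remains valid. □

*Proof (Corollary 1).* For the hard instances above, choose a threshold $\theta$ midway between the two ranges of $\operatorname{grd}(f)$. Under the hypothesis, $\operatorname{grd}(f)$ lies in the upper range exactly when some circuit of polynomial size computes a relaxation $G\ge\theta$. The conditions on this circuit concern second differences, symmetry, the diagonal and the lower bound. All of them can be checked under one universal quantifier. Since PSPACE is closed under complement, $\mathrm{PSPACE}\subseteq\Sigma_2^p$. □

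## C Proofs of the Persistency Results

*Proof (Theorem 2).* Fix a relaxation $G$, a point $\mu\in\Lambda$ and a box $B_0$. Consider the unit steps that enlarge $B_0$ to the full box. The *mass* of a step in coordinate $i$ is the $\mu_i$-probability that $x_i$ equals the added label or lies farther out on the same side. Masses do not increase outward. So the steps can be arranged in a chain
$$B_0\subset B_1\subset\dots\subset B_m=\mathcal L^n$$
with masses $u_1\ge\dots\ge u_m$. Put $u_{m+1}=0$ and $\pi_k=\pi_{B_k}$.

Let step $k$ act on coordinate $i$. The labelings $\pi_k\mathbf x$ and $\pi_{k-1}\mathbf x$ differ exactly on the event that defines $u_k$. On that event, Lemma 1 gives
$$f(\pi_k\mathbf x)-f(\pi_{k-1}\mathbf x)\ge2\big(G(B_k)-G(B_{k-1})\big).$$
The left side involves only terms whose scope contains $i$. Taking the expectation under $\mu_i$ therefore yields
$$\langle f\circ\pi_k-f\circ\pi_{k-1},\mu\rangle\ge2u_k\big(G(B_k)-G(B_{k-1})\big).$$
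Summation by parts gives
$$\langle f-f\circ\pi_0,\mu\rangle\ge2\sum_{k=1}^m(u_k-u_{k+1})\big(G(B_k)-G(B_0)\big).\tag{16}$$

First let $B_0$ be a single labeling whose coordinates are medians of the one-variable marginals of $\mu$. Then $u_1\le\frac12$, and (16) becomes
$$\langle f,\mu\rangle\ge(1-2u_1)G(B_0)+2\sum_k(u_k-u_{k+1})G(B_k).$$
The right side is a convex combination of values of $G$, so it is at least $\min G$. This proves the first inequality of the theorem. The second holds because every labeling defines a point of $\Lambda$.

Next let $B_0=B_G$. Every larger box has a strictly larger value of $G$. If $\mu$ does not lie in $B_G$, then $u_1>0$, and (16) gives
$$\langle f\circ\pi_{B_G},\mu\rangle<\langle f,\mu\rangle.\tag{17}$$
The image $\mu'$ of $\mu$ under $\pi_{B_G}$ belongs to $\Lambda$. Hence the box found in step 1 of the algorithm is contained in $B_G$.

Suppose that the current box satisfies $B\subseteq B_G$. Then $\pi_B\circ\pi_{B_G}=\pi_B$. If $\mu$ does not lie in $B_G$, (17) shows that $\mu'$ has a strictly smaller objective in step 2. So every minimizer in step 2 lies in $B_G$, and $B\subseteq B_G$ holds throughout the algorithm. The algorithm does not depend on $G$, which proves statement 2.

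At termination, every minimizer in step 2 lies in $B^\circ$, so the minimum is zero. A labeling $\mathbf x\notin B^\circ$ defines a point of $\Lambda$ that is not a minimizer. Thus $f(\mathbf x)-f(\pi_{B^\circ}\mathbf x)>0$, which is statement 1. □

*Proof (Proposition 1).* Use the labels $\pm1$ and put $\varepsilon=1/100$. Let $\varphi$ be an average of signed products of three distinct variables. By Håstad's theorem on linear equations modulo two [17], it is NP-hard to distinguish $\max\varphi\ge1-\varepsilon$ from $\max\varphi\le\varepsilon$. Since $\varphi$ is odd, the second case means $|\varphi|\le\varepsilon$ everywhere.

Let $\Pi$ be the product of three copies of $\varphi$ on disjoint sets of variables. It is an average of signed monomials of degree nine. Let $\omega_{ik}$ be the fraction of these monomials that contain both $x_i$ and $x_k$, so that $\sum_{i<k}\omega_{ik}=36$. Put
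$$f=-\Pi-\varepsilon\sum_{i<k}\omega_{ik}x_ix_k.$$

In the first case, $\min f\le-(1-\varepsilon)^3+36\varepsilon<-0.6$.

In the second case, every mixed second derivative of $\Pi$ leaves at least one copy of $\varphi$ undifferentiated. Hence $|\partial_i\partial_k\Pi|\le\varepsilon\omega_{ik}$, and $f$ is submodular. Then $\frac12(f(\mathbf x)+f(\mathbf z))$ is a relaxation, so
$$\operatorname{grd}(f)=\min f\ge-\varepsilon^3-36\varepsilon>-0.4.$$

Any number between $\operatorname{grd}(f)$ and $\min f$ therefore distinguishes the two cases. □
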